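# Proximal Gradient Descent-Ascent for Nonsmooth, Nonconvex Minimax: Generic Convergence to Local Minimax Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Teboulle proved that, on semialgebraic nonsmooth, nonconvex-strongly concave minimax problems, the bounded sequences of parallel and alternating proximal gradient descent-ascent converge to a critical point. Such a point need not be locally optimal. We show that, for almost every linear perturbation of the problem, an arbitrarily small correction of the steps makes both methods converge linearly to a local minimax point at which the primal objective grows quadratically. With a random correction proportional to the current residual, this holds almost surely, without semialgebraicity, weak convexity, second derivatives, or a boundedness assumption on the iterates. With deterministic damping, it holds for almost every starting point when the data are semialgebraic. The uncorrected methods also converge linearly, but they can reach a saddle of the primal objective for an open set of perturbations and starting points. All step sizes of the original analysis remain admissible.

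**Keywords:** nonconvex nonsmooth minimax • proximal gradient method • local minimax point • saddle avoidance • genericity • linear convergence

## 1. Introduction

Minimax problems are central to game theory, robust optimization, and adversarial learning. The minimizing player often faces a sparsity penalty or a nonconvex constraint, which leads to the model

$$\min_{u\in\mathbb R^n}\max_{v\in\mathbb R^m}\{K(u,v):=f(u)+c(u,v)-g(v)\}.\tag{M}$$

Here $f$ is any proper and lower semicontinuous (lsc) function, $c$ has a Lipschitz gradient, $g$ is convex, and the inner problem is strongly concave, with maximizer $v^*(u)$. The primal problem is

$$\min_u\{\Theta(u):=f(u)+\phi(u)\},\qquad \phi(u):=\max_v\{c(u,v)-g(v)\}.\tag{P}$$

Proximal gradient descent-ascent takes one proximal gradient step in each variable, either in parallel (PPGDA) or alternately (APGDA). Extending work of Chen et al. [3] on the parallel scheme, Cohen and Teboulle [4, theorem 3] proved the following for both methods. If the data are semialgebraic and the sequence is bounded, then it converges to $(\bar u,v^*(\bar u))$ with $0\in\partial\Theta(\bar u)$. For smooth or weakly convex models, step sizes, line searches, and complexity are studied by Boţ and Böhm [2], Ma et al. [14], Tapia-Riera et al. [22], and Zhang et al. [23].

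A critical point may be a saddle of $\Theta$, and we ask whether these methods can be made to reach a local minimizer. Call $\bar u\in\operatorname{dom}f$ a *strong local minimizer* if, for some $a>0$,

$$\Theta(u)\ge\Theta(\bar u)+a\|u-\bar u\|^2\quad\text{for all }u\text{ near }\bar u.$$

Since $v^*$ is continuous, $(\bar u,v^*(\bar u))$ is then a local minimax point in the sense of Jin et al. [11].

Degenerate instances obstruct such a conclusion (Example 1), so we consider the objectives $K(u,v)-\langle p_1,u\rangle+\langle p_2,v\rangle$. Our main result, Theorem 2, states the following for almost every $p=(p_1,p_2)$ for which the primal objective is bounded below.

1. Every sequence of PPGDA or APGDA converges linearly. Neither boundedness nor semialgebraicity is assumed.
2. If each step receives a random correction whose size is a small multiple of the current residual, then convergence is still linear, and the limit is almost surely a strong local minimizer. No further assumption on the data is needed.
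3. For semialgebraic data, arbitrarily light deterministic damping gives the same conclusion outside a set of starting points of codimension at least one.

Example 2 shows that local minimality fails without a correction. The linear rates are asymptotic, with constants that depend on the problem and the sequence. For the exceptional $p$, the guarantees of [4] remain in force (Remark 2).

The usual tool for avoiding saddles is the stable manifold theorem, as in Lee et al. [12]. It is unavailable here, because the iteration can be set-valued and need not be smooth near its limit. We instead show that, to first order, the *difference* of two sequences follows the same algorithm on a quadratic minimax problem with the same constants. The descent inequality therefore applies to differences. Section 3 turns this property into a general mechanism, which Section 4 applies to both methods at once.

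**Remark 1 (Comparison with Related Work).** For smooth unconstrained games, the stable points of gradient descent-ascent were studied by Daskalakis and Panageas [5] and Jin et al. [11]. Fiez et al. [10] obtained global convergence to local minimax points. These works require second derivatives and have no terms $f$ and $g$.

In nonsmooth minimization, the closest result is that of Davis and Drusvyatskiy [6]: randomly initialized damped proximal methods converge only to local minimizers of generic *weakly convex semialgebraic* problems. It builds on Drusvyatskiy et al. [8], and we take from [6] the idea of combining damping with linear perturbations. Avoidance through noise goes back to Pemantle [18]. Bianchi et al. [1] and Davis et al. [7] extended it to generic definable functions that are weakly convex or Clarke regular. We need neither property. To our knowledge, conclusions 2 and 3 are new at this generality even for minimization.

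Several of our tools are classical. The residual is the normal map of Robinson [19], and the damped step is of the type used by Milzarek and Qiu [16]. Differentiating a monotone graph through its Minty parametrization goes back to Mignot [15] and Rockafellar [20]. Indefinite Lyapunov forms are standard in hyperbolic dynamics; see Lewowicz [13].

### 1.1. Notation

We follow Rockafellar and Wets [21], and $\partial$ denotes the limiting subdifferential. We set $N=n+m$ and $x=(u,v)$. The two blocks of any other $z\in\mathbb R^N$ are $z_1\in\mathbb R^n$ and $z_2\in\mathbb R^m$. The closed ball of radius $\tau$ about the origin is $B_\tau$, and $\operatorname{vol}$ is Lebesgue measure. Linear convergence means R-linear convergence.

## 2. The Minimax Model and the Corrected Algorithms

**Assumption 1 (Model (M)).**

i. *$f:\mathbb R^n\to(-\infty,\infty]$ is proper and lsc.*

ii. *$c$ is $C^1$ and concave in $v$. The map $\nabla_uc$ is $L_{uu}$-Lipschitz in $u$ and $L_{uv}$-Lipschitz in $v$. The map $\nabla_vc$ is $L_{vu}$-Lipschitz in $u$ and $L_{vv}$-Lipschitz in $v$. All four constants are positive.*

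iii. *$g$ is proper, lsc, and convex, and $g-c(u,\cdot)$ is $\sigma$-strongly convex for every $u$, with $\sigma>0$.*

This is the standing assumption of [4] without the requirement $\inf\Theta>-\infty$, which we impose separately. The next assumption is needed only for the deterministic avoidance result.

**Assumption 2.** *The functions $f$ and $g$ are semialgebraic, and $c$ is either semialgebraic or $C^2$.*

For $p\in\mathbb R^N$, Model $(\mathrm M_p)$ is obtained by replacing $c$ with $c-\langle p_1,u\rangle+\langle p_2,v\rangle$. It satisfies Assumption 1 with the same constants. Its primal objective is $\Theta_p$, and we omit the subscript when $p$ is fixed.

Let $\alpha>0$ and $\beta=1/L_{vv}$. Define $\operatorname{Prox}(z):=\operatorname{prox}_{\alpha f}(z_1)\times\{\operatorname{prox}_{\beta g}(z_2)\}$ and the forward map

$$G(u,v):=\big(u-\alpha\nabla_uc(u,v),\ v+\beta\nabla_vc(u,v)\big).$$

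**Algorithm 1 (Corrected PPGDA/APGDA)**

Input: $z^0\in\mathbb R^N$ and $x^0\in\operatorname{Prox}(z^0)$. For $k=0,1,2,\dots$,

$$\begin{aligned}
&z_2^{k+1}=G_2(u^k,v^k)+e_2^k,\qquad v^{k+1}=\operatorname{prox}_{\beta g}(z_2^{k+1}),\\
&w^k=v^k\ \text{ for PPGDA},\qquad w^k=v^{k+1}\ \text{ for APGDA},\\
&z_1^{k+1}=G_1(u^k,w^k)+e_1^k,\qquad u^{k+1}\in\operatorname{prox}_{\alpha f}(z_1^{k+1}).
\end{aligned}$$

Write $\hat G(x,x^+):=(G_1(u,w),G_2(u,v))$, with $w=v$ for PPGDA and $w=v^+$ for APGDA. An iteration then reads

$$z^{k+1}=\hat G(x^k,x^{k+1})+e^k,\qquad x^{k+1}\in\operatorname{Prox}(z^{k+1}).\tag{2.1}$$

The *residual* $r^k:=z^k-G(x^k)$ satisfies

$$r_1^k/\alpha\in\partial f(u^k)+\nabla_uc(x^k),\qquad r_2^k/\beta\in\partial g(v^k)-\nabla_vc(x^k).$$

Given $\theta\in(0,1)$, we consider three rules for the correction.

- **Exact:** $e^k=0$.
- **Random:** $e^k=\theta\|r^k\|\omega^k$, where the $\omega^k$ are independent and uniform on $B_1$.
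- **Damped:** $e^k=\theta\,(z^k-\hat G(x^k,x^{k+1}))$.

Each rule is explicit and needs no extra gradient or proximal evaluation, apart from one partial gradient for the random rule in APGDA. The exact rule gives the methods of [4]: any of their sequences has this form after its first term is dropped. Under the random rule, we assume that $x^k$ is a measurable function of $\omega^0,\dots,\omega^{k-1}$.

The map $G$ is Lipschitz with constant $\ell:=1+\alpha(L_{uu}+L_{uv})+\beta(L_{vu}+L_{vv})$, so

$$\|\hat G(x,x^+)-G(x)\|\le\ell\|x^+-x\|,\qquad \|\hat G(x,x^+)-G(x^+)\|\le2\ell\|x^+-x\|.\tag{2.2}$$

Hence, under all three rules,

$$\|r^{k+1}\|\le2\ell\|x^{k+1}-x^k\|+\|e^k\|,\qquad \|e^k\|\le\theta\big(\|r^k\|+\ell\|x^{k+1}-x^k\|\big).\tag{2.3}$$

### 2.1. The Primal Problem and the Step Size

Set $\kappa=L_{vv}/\sigma$, $\rho=\sqrt{\kappa/(\kappa+1)}$, and $L_\phi=L_{uu}+L_{uv}L_{vu}/\sigma$. The following facts involve only $c$ and $g$.

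**Lemma 1 (Cohen and Teboulle [4, lemmas 1 and 2, proposition 1, and (4.6)]).** *The map $v^*$ is $(L_{vu}/\sigma)$-Lipschitz. The function $\phi$ has the $L_\phi$-Lipschitz gradient $\nabla\phi(u)=\nabla_uc(u,v^*(u))$. For all $(u,v)$,*

$$\|\operatorname{prox}_{\beta g}(G_2(u,v))-v^*(u)\|\le\rho\|v-v^*(u)\|.$$

Let $\chi=1$ for PPGDA and $\chi=\rho$ for APGDA. Throughout, we fix a step size

$$0<\alpha<1/\bar L,\qquad \bar L:=L_\phi+\frac{2\chi}{1-\rho}\,\frac{L_{uv}L_{vu}}{\sigma}.\tag{2.4}$$

This range contains that of [4], where $\bar L$ is replaced by $L_\phi+L_{uv}^2+2\Lambda L_{vu}^2/\sigma^2$ with $\Lambda=\chi^2(\kappa+1)(2\kappa+1)$. Indeed, that constant is at least $L_\phi+2\sqrt{2\Lambda}\,L_{uv}L_{vu}/\sigma$, and

$$(1-\rho)^{-2}=(1+\rho)^2(\kappa+1)^2<2(\kappa+1)(2\kappa+1).$$

Suppose that some $\Theta_p$ is bounded below. Since $\alpha L_\phi<1$, the function $\alpha f+\frac12\|\cdot\|^2$ then dominates a strongly convex quadratic, so Algorithm 1 is well defined.

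## 3. A General Mechanism for Linear Convergence and Saddle Avoidance

This section does not use the minimax structure. Fix a quadratic form $Q$ on $\mathbb R^N$, possibly indefinite, and a number $\gamma>0$. Fix also a map $\varrho$ from $\mathbb R^N\times\mathbb R^N$ to a Euclidean space that is differentiable at the origin, with $\varrho(0)=0$ and $\varrho'(0)=0$. Then

$$\lambda(\tau):=\sup\left\{\frac{\|\varrho(y,y^+)\|^2}{\|y\|^2+\|y^+\|^2}:\ y,y^+\in B_\tau,\ (y,y^+)\ne0\right\}$$

is nondecreasing and tends to zero as $\tau\downarrow0$.

**Definition 1 (Pairwise Descent Family).** A set $\mathcal F$ of sequences in $\mathbb R^N$ is a *pairwise descent family* if it satisfies two conditions.

**Condition 1.** *The zero sequence belongs to $\mathcal F$.*

**Condition 2.** *For any $\{y^k\},\{\tilde y^k\}\in\mathcal F$, the differences $\eta^k=y^k-\tilde y^k$ satisfy, for all $k\ge0$,*

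$$Q(\eta^{k+1})\le Q(\eta^k)-\gamma\|\eta^k\|^2+\varepsilon_k^2,\qquad \varepsilon_k:=\|\varrho(y^k,y^{k+1})-\varrho(\tilde y^k,\tilde y^{k+1})\|.$$

Given $\delta>0$, a member of $\mathcal F$ is *trapped* if it stays in $B_\delta$ and converges to zero. Let $W(\mathcal F)$ be the set of first terms of trapped members.

**Theorem 1 (Linear Rate and Thinness of the Stable Set).** *There exist $\delta>0$, $C>1$, and $C'>0$, depending only on $(Q,\gamma,\varrho)$, such that every pairwise descent family has the following properties.*

i. *Every trapped member satisfies $\sum_{j\ge k}\|y^j\|^2\le C^2\|y^k\|^2$ for all $k$ and converges linearly.*

ii. *If $Q$ takes a negative value, then for $0<\tau\le\delta/C$,*

$$\operatorname{vol}\big(\operatorname{cl}(W(\mathcal F)\cap B_\tau)\big)\le C'\sqrt{\lambda(C\tau)}\,\tau^N.$$

iii. *If, in addition, $\varrho$ is $C^1$ near the origin, then $W(\mathcal F)$ is a Lipschitz image of a subset of $\mathbb R^{N-1}$.*

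**Proof.** Summing Condition 2 gives

$$\gamma\sum_{j=k}^l\|\eta^j\|^2\le Q(\eta^k)-Q(\eta^{l+1})+\sum_{j=k}^l\varepsilon_j^2.\tag{3.1}$$

Suppose that $\eta^j\to0$ and $\varepsilon_j^2\le\frac\gamma4(\|\eta^j\|^2+\|\eta^{j+1}\|^2)$ for all $j$. Absorbing the last sum and letting $l\to\infty$, we get

$$\frac\gamma2\sum_{j\ge k}\|\eta^j\|^2\le Q(\eta^k).\tag{3.2}$$

(i) Choose $\delta$ with $\lambda(\delta)\le\gamma/4$. Then (3.2) applies to a trapped member and the zero sequence, which proves the inequality. The tails $S_k=\sum_{j\ge k}\|y^j\|^2$ therefore satisfy $S_{k+1}\le(1-C^{-2})S_k$.

(ii) By (i), two trapped members starting in $B_\tau$ stay in $B_{C\tau}$, and $\sum_j\varepsilon_j^2\le8C^2\lambda(C\tau)\tau^2$. Thus (3.1) yields

$$Q(y-\tilde y)\ge-8C^2\lambda(C\tau)\tau^2$$

for all $y,\tilde y$ in $W(\mathcal F)\cap B_\tau$, and by continuity in its closure. Let $a$ be a unit vector with $Q(a)<0$. Every line parallel to $a$ meets this closure in a set of diameter at most $C\tau\sqrt{8\lambda(C\tau)/|Q(a)|}$. Fubini's theorem gives the bound.

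(iii) Decrease $\delta$ so that $\varrho$ is $(\sqrt\gamma/2)$-Lipschitz on $B_\delta\times B_\delta$. Then (3.2) applies to any two trapped members, so $Q(y-\tilde y)\ge0$ for $y,\tilde y\in W(\mathcal F)$. The closed cone $\{Q\ge0\}$ meets $\mathbb Ra$ only at the origin. On this cone, $\|\eta\|$ is therefore bounded by a fixed multiple of the norm of the projection of $\eta$ onto $a^\perp$. Hence that projection is injective on $W(\mathcal F)$ and has a Lipschitz inverse. □

## 4. Convergence Analysis of the Corrected PPGDA and APGDA

### 4.1. Three Estimates for Algorithm 1

Define

$$\nu(x):=\|v-v^*(u)\|,\qquad \mathcal E(x):=\Theta(u)+\frac s2\nu(x)^2,\qquad s:=\frac{\chi\sigma L_{uv}}{L_{vu}}.$$

The first estimate adapts the descent argument of [4, section 4] to inexact steps.

**Lemma 2 (Inexact Descent).** *Under Assumption 1, there exist $c_1,c_2>0$, depending only on $\alpha$, $\chi$, and the constants of that assumption, with the following property. If $u\in\operatorname{dom}f$ and $x^+\in\operatorname{Prox}(\hat G(x,x^+)+e)$, then*

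$$\mathcal E(x^+)\le\mathcal E(x)-c_1\big(\|x^+-x\|^2+\nu(x)^2\big)+c_2\|e\|^2.\tag{4.1}$$

**Proof.** Put $d=\|u^+-u\|$, $\nu=\nu(x)$, and $b=L_{vu}/\sigma$. Since $\operatorname{prox}_{\beta g}$ is nonexpansive, Lemma 1 gives $\|v^+-v^*(u)\|\le\rho\nu+\|e_2\|$. Consequently,

$$\nu(x^+)\le\rho\nu+bd+\|e_2\|,\qquad \|w-v^*(u)\|\le\chi\nu+\|e_2\|,\qquad \|v^+-v\|\le2\nu+\|e_2\|.$$

Comparing $u^+$ with $u$ in the proximal subproblem gives

$$f(u^+)-f(u)\le-\frac{d^2}{2\alpha}-\big\langle\nabla_uc(u,w)-e_1/\alpha,\ u^+-u\big\rangle.$$

Adding the descent lemma for $\phi$, we obtain

$$\Theta(u^+)-\Theta(u)\le-\tfrac12(1/\alpha-L_\phi)d^2+\chi L_{uv}\nu d+(L_{uv}+1/\alpha)\|e\|d.$$

Thus $\mathcal E(x^+)-\mathcal E(x)\le-q(d,\nu)+c_0\|e\|(d+\nu+\|e\|)$ for a constant $c_0$, where

$$\begin{aligned}
2q(d,\nu)&=(1/\alpha-L_\phi)d^2-2\chi L_{uv}\nu d+s\nu^2-s(\rho\nu+bd)^2\\
&=(1/\alpha-\bar L)d^2+s\,\frac{1+\rho}{1-\rho}\big(bd-(1-\rho)\nu\big)^2.
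\end{aligned}$$

The second equality uses $\chi L_{uv}=sb$ and $\bar L-L_\phi=2sb^2/(1-\rho)$. By (2.4), $q$ is positive definite. Young's inequality and $\|x^+-x\|\le d+2\nu+\|e\|$ now give (4.1). □

Set

$$t:=\min\Big\{\frac{c_1}{16\ell^2},\frac1{8\alpha}\Big\},\qquad c_3:=c_2+2t,\qquad \bar\theta:=\sqrt{\frac t{8c_3}}<1.\tag{4.2}$$

From now on, $0<\theta\le\bar\theta$. We state the second estimate for arbitrary vectors because it will be used twice.

**Lemma 3 (Descent with the Residual).** *Let a function $\mathcal E$ and vectors $x,x^+,e$ satisfy (4.1), with any nonnegative number in place of $\nu(x)$. Let $r,r^+$ be vectors, and put $D=\|r\|+\ell\|x^+-x\|$. Suppose that $\|r^+\|\le2\ell\|x^+-x\|+\|e\|$ and $\|e\|\le\theta D+\varepsilon$. Then*

$$\mathcal E(x^+)+t\|r^+\|^2\le\mathcal E(x)+t\|r\|^2-\frac t4D^2-c_1\nu(x)^2+2c_3\varepsilon^2.\tag{4.3}$$

**Proof.** By (4.2),

$$t\|r^+\|^2\le\tfrac{c_1}2\|x^+-x\|^2+2t\|e\|^2,\qquad \tfrac t2D^2\le t\|r\|^2+\tfrac{c_1}2\|x^+-x\|^2,$$

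and $c_3\|e\|^2\le\frac t4D^2+2c_3\varepsilon^2$. Add these three inequalities to (4.1). □

By (2.3), every iteration of Algorithm 1 satisfies (4.3) with $\varepsilon=0$.

**Remark 2 (Guarantees for Every Perturbation).** Put $\nu_k^2=s\nu(x^k)^2+2t\|r^k\|^2$. Then (4.3) gives the perturbed sufficient decrease of [4, condition 1]. Moreover,

$$\operatorname{dist}(0,\partial\Theta(u^{k+1}))\le\|r^{k+1}\|/\alpha+L_{uv}\nu(x^{k+1}).$$

Since $\|e_2^k\|\le\|r^k\|$, the proof of Lemma 2 and (2.3) bound the right side by a multiple of $\|u^{k+1}-u^k\|+\nu_k$, which is [4, condition 2]. For bounded sequences, [4, condition 3] follows by comparing $u^k$ with a cluster point in the proximal subproblem. Hence the $O(\epsilon^{-2})$ complexity and the convergence statements of [4, theorems 2 and 3] hold under all three rules in the range (2.4). We do not use this below.

A proximal map can collapse an open set to a point. The third estimate shows that the damped iteration cannot.

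**Lemma 4 (Backward Lipschitz Property).** *There exists $M>0$ such that any two sequences generated with the damped rule satisfy*

$$\|\Delta x^k\|+\|\Delta z^k\|\le M\big(\|\Delta x^{k+1}\|+\|\Delta z^{k+1}\|\big),$$

*where $\Delta$ denotes the difference between the two sequences.*

**Proof.** Dropping the index, we have

$$\Delta z^+=\theta\Delta z+(1-\theta)\Delta\hat G.\tag{4.4}$$

Every proximal map is monotone, and that of $g$ is firmly nonexpansive. Thus $\langle\Delta z_1,\Delta u\rangle\ge0$ and $\langle\Delta z_2,\Delta v\rangle\ge\|\Delta v\|^2$.

The function $\psi=\frac1{2\alpha}\|u\|^2-c(u,v)-\frac1{2\beta}\|v\|^2$ is concave in $v$ and $a$-strongly convex in $u$, with $a=1/\alpha-L_{uu}>0$. Since $(G_1/\alpha,G_2/\beta)=(\nabla_u\psi,-\nabla_v\psi)$, monotonicity of the saddle operator gives

$$\tfrac1\alpha\langle\Delta G_1,\Delta u\rangle+\tfrac1\beta\langle\Delta G_2,\Delta v\rangle\ge a\|\Delta u\|^2.$$

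For PPGDA, (4.4) therefore yields

$$\tfrac1\alpha\langle\Delta z_1^+,\Delta u\rangle+\tfrac1\beta\langle\Delta z_2^+,\Delta v\rangle\ge(1-\theta)a\|\Delta u\|^2+\tfrac\theta\beta\|\Delta v\|^2.$$

For APGDA, treating the blocks separately gives

$$\begin{aligned}
\tfrac1\alpha\langle\Delta z_1^+,\Delta u\rangle&\ge(1-\theta)a\|\Delta u\|^2-L_{uv}\|\Delta v^+\|\|\Delta u\|,\\
\tfrac1\beta\langle\Delta z_2^+,\Delta v\rangle&\ge\tfrac\theta\beta\|\Delta v\|^2-L_{vu}\|\Delta u\|\|\Delta v\|.
\end{aligned}$$

In both cases $\|\Delta x\|$ is at most a fixed multiple of $\|\Delta x^+\|+\|\Delta z^+\|$. Solving (4.4) for $\Delta z$ completes the proof. □

### 4.2. Generic Regularity of the Fixed Points

We may assume that some $\Theta_p$ is bounded below, since Theorem 2 is otherwise vacuous. Let $\Psi_1$ be the closed convex hull of $\alpha f+\frac12\|\cdot\|^2$, which is then proper. Put

$$\Psi_2:=\beta g+\tfrac12\|\cdot\|^2,\qquad \Psi(x):=\Psi_1(u)+\Psi_2(v),\qquad h:=\big(\Psi_1-\tfrac12\|\cdot\|^2\big)/\alpha\le f.$$

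The function $h$ is the proximal hull of $f$ [21]. If $u\in\operatorname{prox}_{\alpha f}(z_1)$, then $\alpha f+\frac12\|\cdot\|^2$ has an affine minorant of slope $z_1$ that is exact at $u$. Therefore

$$x\in\operatorname{Prox}(z)\quad\Longrightarrow\quad z\in\partial\Psi(x)\ \text{ and }\ h(u)=f(u).\tag{4.5}$$

Let $X:=\operatorname{prox}_\Psi$. This map acts blockwise, both $X$ and $I-X$ are nonexpansive, and $z\in\partial\Psi(x)$ holds exactly when $x=X(x+z)$. The single vector $y^k:=x^k+z^k$ thus encodes the state:

$$x^k=X(y^k),\qquad z^k=y^k-X(y^k),\qquad r^k=R(y^k),\qquad R:=I-X-G\circ X.$$

A zero $\bar y$ of $R$ is *regular* if $X$ and $G\circ X$ are differentiable at $\bar y$ and $R'(\bar y)$ is invertible. Regular zeros are isolated.

**Lemma 5 (Generic Regularity).** *There is a null set $\mathcal P\subset\mathbb R^N$ such that Model $(\mathrm M_p)$ has the following properties for $p\notin\mathcal P$.*

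i. *Every zero of $R$ is regular. Under Assumption 2, $X$ and $G\circ X$ are also $C^1$ near every zero.*

ii. *If $\Theta_p$ is bounded below, then its sublevel sets are bounded.*

**Proof.** (i) The perturbation only adds the constant $(\alpha p_1,\beta p_2)$ to $G$, so $R_p=R_0-(\alpha p_1,\beta p_2)$. Let $S$ be the set where $X$ or $G\circ X$ is not differentiable, or where $R_0'$ is singular.

Under Assumption 2, $X$ is semialgebraic and $G$ is semialgebraic or $C^1$. Both $X$ and $G\circ X$ are then $C^1$ outside a closed null set, which we add to $S$.

By Rademacher's theorem, $\det R_0'=0$ almost everywhere on $S$. The area formula for Lipschitz maps (Evans and Gariepy [9, section 3.3]) gives $\operatorname{vol}R_0(S)\le\int_S|\det R_0'|=0$. We exclude all $p$ with $(\alpha p_1,\beta p_2)\in R_0(S)$.

(ii) For $u\in\operatorname{dom}f$, the function $p\mapsto\Theta_p(u)$ is finite and convex, hence continuous. So $p\mapsto\inf\Theta_p$ is upper semicontinuous, and $\mathcal A:=\{p:\inf\Theta_p>-\infty\}$ is a Borel set.

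Let $\mathcal A'$ be the Borel set of those $p$ for which, for some integer $j\ge1$, changing any one coordinate of $p_1$ by $\pm1/j$ gives a point of $\mathcal A$. For such $p$, the function $\Theta_p-\|\cdot\|_\infty/j$ is bounded below.

For fixed $p_2$, the section of $\mathcal A$ is convex, and the section of $\mathcal A\setminus\mathcal A'$ lies in its boundary. By Fubini's theorem, $\mathcal A\setminus\mathcal A'$ is null, and we exclude it as well. □

Define the set of *fixed points*

$$\mathcal Y:=\{\bar x+G(\bar x):\ \bar x\in\operatorname{Prox}(G(\bar x))\}.$$

Each $\bar y\in\mathcal Y$ is a zero of $R$ and gives a constant sequence of Algorithm 1 under every rule. By proximal optimality and (4.5), the point $\bar x=X(\bar y)$ satisfies

$$\bar v=v^*(\bar u),\qquad 0\in\partial\Theta(\bar u),\qquad h(\bar u)=f(\bar u).\tag{4.6}$$

### 4.3. The Tangent Minimax Model

Fix a regular $\bar y\in\mathcal Y$, and put $P:=X'(\bar y)=\operatorname{diag}(P_1,P_2)$ and $A:=R'(\bar y)$. The map $X$ is the gradient of a convex function, and its second block is $\frac12$-Lipschitz. Hence $P$ is symmetric, with $0\preceq P_1\preceq I$ and $0\preceq P_2\preceq\frac12I$. Let $T=U\times V$ be the range of $P$, and let $\Pi$ be the orthogonal projector onto $T$. Inverses of $P$ and its blocks are taken on their ranges.

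The map $G$ need not be differentiable at $\bar x$, but it is differentiable along $T$. Indeed, as $G$ is Lipschitz,

$$G(\bar x+P\eta)=G(X(\bar y+\eta))+o(\|\eta\|)=G(\bar x)+(G\circ X)'(\bar y)\eta+o(\|\eta\|).$$

Taking first $\eta\in\ker P$ and then $\eta\in T$, we find a linear map $J:T\to\mathbb R^N$ with $\|J\|\le\ell$ such that

$$(G\circ X)'(\bar y)=JP,\qquad A=I-P-JP,\qquad G(\bar x+x)=G(\bar x)+Jx+o(\|x\|)\quad(x\in T).$$

In particular, the restriction of $c(\bar x+\cdot)$ to $T$ has a gradient that is differentiable at zero, and hence a symmetric Hessian there. Let $\tilde c$ be the quadratic form on $T$ with this Hessian. Its forward map is $\Pi J$. On $U$ and $V$, respectively, define

$$\tilde f(u):=\tfrac1{2\alpha}\langle(P_1^{-1}-2I)u,u\rangle,\qquad \tilde g(v):=\tfrac1{2\beta}\langle(P_2^{-1}-2I)v,v\rangle.$$

We call $(\tilde f,\tilde c,\tilde g)$ the *tangent model* and mark its associated objects with a tilde. The function $\alpha\tilde f+\beta\tilde g+\frac12\|\cdot\|^2$ is convex on $T$, and its gradient at $P\eta$ is $\Pi(\eta-P\eta)$. Thus, for every $\eta\in\mathbb R^N$ and $x=P\eta$,

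$$x\in\widetilde{\operatorname{Prox}}\big(\Pi(\eta-x)\big),\tag{4.7}$$

$$\Pi A\eta=\big(\alpha[\nabla\tilde f(u)+\nabla_u\tilde c(x)],\ \beta[\nabla\tilde g(v)-\nabla_v\tilde c(x)]\big).\tag{4.8}$$

**Lemma 6 (Inheritance of the Constants).** *The tangent model satisfies Assumption 1 on $U\times V$ with the same constants.*

**Proof.** We have $\nabla\tilde c(x)=\lim_{\tau\downarrow0}\Pi[\nabla c(\bar x+\tau x)-\nabla c(\bar x)]/\tau$. The four Lipschitz bounds and concavity in $v$ pass to this limit. The function $\tilde g$ is convex because $P_2\preceq\frac12I$.

Let $\eta=(0,\eta_2)$, and write $X(\bar y+\tau\eta)=(\bar u,v_\tau)$. Then $R_2(\bar y+\tau\eta)/\beta\in\partial g(v_\tau)-\nabla_vc(\bar u,v_\tau)$. Since $R(\bar y)=0$, strong monotonicity gives

$$\langle R_2(\bar y+\tau\eta),v_\tau-\bar v\rangle\ge\beta\sigma\|v_\tau-\bar v\|^2.$$

Divide by $\tau^2$, let $\tau\to0$, and use (4.8). This gives $\langle\nabla\tilde g(v)-\nabla_v\tilde c(0,v),v\rangle\ge\sigma\|v\|^2$ for all $v\in V$. As the data are quadratic, this is the required strong convexity. □

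The map $\tilde v^*$ is linear, so $\tilde\Theta$ and $\tilde{\mathcal E}$ are quadratic forms. Define

$$Q(\eta):=\tilde{\mathcal E}(P\eta)+t\|A\eta\|^2,\qquad \eta\in\mathbb R^N.$$

**Lemma 7 (Pairwise Descent).** *Fix a rule and, for the random rule, any sequence $\{\omega^k\}\subset B_1$. Consider the sequences $\{y^k-\bar y\}$ generated from all starting points with all proximal selections. They form a pairwise descent family for $Q$, with $\gamma$ and $\varrho$ independent of $\{\omega^k\}$. If $X$ and $G\circ X$ are $C^1$ near $\bar y$, then $\varrho$ is $C^1$ near zero.*

**Proof.** Condition 1 holds because $\bar y\in\mathcal Y$. Define $\hat J$ from $J$ as $\hat G$ is defined from $G$; it also satisfies (2.2). Since $X$ acts blockwise, the map

$$(y,y^+)\mapsto\big(X(y),\ X(y^+),\ G(X(y)),\ \hat G(X(y),X(y^+))\big)$$

is differentiable at $(\bar y,\bar y)$, and it is $C^1$ nearby under the additional hypothesis. Its derivative is $(\eta,\eta^+)\mapsto(P\eta,P\eta^+,JP\eta,\hat J(P\eta,P\eta^+))$. Let $\varrho_0$ be its first-order Taylor remainder.

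Take two sequences and an index $k$. Put $\eta=\Delta y^k$, $\eta^+=\Delta y^{k+1}$, and $\varepsilon=\|\Delta\varrho_0(y^k-\bar y,y^{k+1}-\bar y)\|$. Define the linearized quantities

$$x=P\eta,\quad x^+=P\eta^+,\quad r=A\eta,\quad r^+=A\eta^+,\quad e=\eta^+-x^+-\hat J(x,x^+).$$

We verify the three hypotheses of Lemma 3.

First, (4.7) gives $x^+\in\widetilde{\operatorname{Prox}}(\Pi\hat J(x,x^+)+\Pi e)$. This is a step of the algorithm on the tangent model with error $\Pi e$. By Lemmas 2 and 6, inequality (4.1) holds for $\tilde{\mathcal E}$ with the same $c_1,c_2$.

Second, $r^+=\hat J(x,x^+)-Jx^++e$, so $\|r^+\|\le2\ell\|x^+-x\|+\|e\|$.

Third, by (2.1) and the definition of $\varepsilon$, the vectors

$$\Delta e^k,\qquad \Delta r^k,\qquad \Delta\big(z^k-\hat G(x^k,x^{k+1})\big)$$

lie within $2\varepsilon$ of $e$, $r$, and $r+Jx-\hat J(x,x^+)$, respectively. The last two have norm at most $D=\|r\|+\ell\|x^+-x\|$. Each rule therefore gives $\|\Delta e^k\|\le\theta(D+2\varepsilon)$. For the random rule this uses $\|\Delta e^k\|\le\theta\|\Delta r^k\|$, which holds because both sequences share $\omega^k$. Hence $\|e\|\le\theta D+4\varepsilon$.

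Lemma 3 now yields

$$Q(\eta^+)\le Q(\eta)-\tfrac t4\|A\eta\|^2+32c_3\varepsilon^2.$$

Take $\gamma=t/(4\|A^{-1}\|^2)$ and $\varrho=\sqrt{32c_3}\,\varrho_0$. □

**Lemma 8 (Negative Direction).** *If $\bar u$ is not a strong local minimizer of $\Theta$, then $Q$ takes a negative value.*

**Proof.** By (4.6), $h+\phi\le\Theta$ with equality at $\bar u$. For each integer $j\ge1$, the minimum of $h+\phi-\frac1j\|\cdot-\bar u\|^2$ over $\bar u+B_{1/j}$ is therefore smaller than its value at $\bar u$. It is attained at some $u_j\ne\bar u$. Put $x_j=(u_j,v^*(u_j))$, so that $G_1(x_j)=u_j-\alpha\nabla\phi(u_j)$.

The minimized function is the sum of $\Psi_1/\alpha$ and a $C^1$ function, and the center of the ball lies in $\operatorname{dom}\Psi_1$. The convex sum rule thus gives

$$G_1(x_j)-\mu_j(u_j-\bar u)\in\partial\Psi_1(u_j)\quad\text{for some }\mu_j\ge-2\alpha/j.$$

Since $G_1(\bar x)\in\partial\Psi_1(\bar u)$, monotonicity gives $\mu_j\le1+\alpha L_\phi\le2$. Also $G_2(x_j)\in\partial\Psi_2(v^*(u_j))$. Hence $y_j:=x_j+G(x_j)-\mu_j(u_j-\bar u,0)$ satisfies

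$$X(y_j)=x_j,\qquad R(y_j)=-\mu_j(u_j-\bar u,0),\qquad \|y_j-\bar y\|=O(\|u_j-\bar u\|).$$

Along a subsequence, $(y_j-\bar y)/\|u_j-\bar u\|\to\eta$ and $\mu_j\to\mu\in[0,2]$. Writing $P\eta=(u,v)$, we obtain $\|u\|=1$ and $A\eta=(-\mu u,0)$. Since $A$ is invertible, $\mu>0$.

By (4.8), $v=\tilde v^*(u)$ and $\alpha\nabla\tilde\Theta(u)=-\mu u$. Therefore

$$Q(\eta)=-\frac\mu{2\alpha}+t\mu^2<0,$$

because $t\le1/(8\alpha)$ and $\mu\le2$. □

### 4.4. Convergence to Local Minimax Points

**Theorem 2 (Generic Linear Convergence to a Local Minimax Point).** *Let Assumption 1 hold, and let $\alpha$ satisfy (2.4). There is a null set $\mathcal P\subset\mathbb R^N$ with the following property. Suppose that $p\notin\mathcal P$ and $\inf\Theta_p>-\infty$. Apply either version of Algorithm 1 to $(\mathrm M_p)$ with any $\theta\in(0,\bar\theta]$.*

i. *Under each rule, every sequence $\{(u^k,v^k)\}$ converges linearly to a point $(\bar u,v^*(\bar u))$ with $0\in\partial\Theta_p(\bar u)$.*

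ii. *Under the random rule, for every starting point with $r^0\ne0$, the limit $\bar u$ is almost surely a strong local minimizer of $\Theta_p$.*

iii. *Under the damped rule and Assumption 2, there is a set $\mathcal Z\subset\mathbb R^N$ of Hausdorff dimension at most $N-1$ such that, for $z^0\notin\mathcal Z$ and all proximal selections, $\bar u$ is a strong local minimizer of $\Theta_p$.*

**Proof.** Take $\mathcal P$ from Lemma 5. The zeros of $R$ are then isolated, so there are at most countably many.

(i) By (4.3), $\mathcal E(x^k)+t\|r^k\|^2$ is nonincreasing, and it is bounded below. Hence $r^k\to0$, $x^{k+1}-x^k\to0$, and $\nu(x^k)\to0$. By Lemma 5(ii), $\{u^k\}$ is bounded, and therefore so is $\{v^k\}$.

The sequence $y^k=x^k+G(x^k)+r^k$ is thus bounded and has vanishing increments. Its cluster set is connected and consists of zeros of $R$, so it is a single point $\bar y$. Put $\bar x=X(\bar y)$. Passing to the limit in the proximal subproblems by lower semicontinuity gives $\bar x\in\operatorname{Prox}(G(\bar x))$. Hence $\bar y\in\mathcal Y$, and (4.6) holds.

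A tail of $\{y^k-\bar y\}$ is a trapped member of a family in Lemma 7. Theorem 1(i) gives linear convergence of $y^k$, and hence of $x^k=X(y^k)$.

For the remaining parts, countability allows us to fix one $\bar y\in\mathcal Y$ whose $\bar u$ is not a strong local minimizer. By Lemma 8, its form $Q$ takes a negative value. Let $\delta,C,C'$ be given by Theorem 1.

(ii) Condition on $\omega^0,\dots,\omega^{k-1}$, and suppose that $r^k\ne0$. The map $e^k\mapsto z^{k+1}$ translates the second block, and it translates the first by a continuous function of the second. It therefore preserves volume, so $z^{k+1}$ has a conditional density bounded by

$$\big[(\theta\|r^k\|)^N\operatorname{vol}B_1\big]^{-1}.\tag{4.9}$$

The equality $r^{k+1}=0$ forces $z^{k+1}$ into a fixed countable set. By induction, almost surely $r^k\ne0$ for all $k$.

By regularity, there are $b>0$ and $\tau_0\in(0,\delta/C^2]$ such that $\|R(y)\|\ge b\|y-\bar y\|$ on $\bar y+B_{\tau_0}$. For $0<\tau\le\tau_0$, consider the event

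$$E_{k,\tau}:=\{y^j\to\bar y,\ \text{and }\|y^j-\bar y\|\le\tau\text{ for all }j\ge k\}.$$

Condition on all $\omega^j$ with $j\ne k$. This fixes $\tau_k:=\|y^k-\bar y\|$, and we need only consider $0<\tau_k\le\tau$. It also fixes the family $\mathcal F$ of Lemma 7 associated with $\omega^{k+1},\omega^{k+2},\dots$. By independence, the density bound (4.9) remains valid.

On $E_{k,\tau}$, Theorem 1(i) gives $\|y^{k+1}-\bar y\|\le C\tau_k$, so

$$z^{k+1}\in(I-X)\big(\bar y+\operatorname{cl}(W(\mathcal F)\cap B_{C\tau_k})\big).$$

This set does not depend on $\omega^k$. Since $I-X$ is nonexpansive, Theorem 1(ii) bounds its volume by $C'\sqrt{\lambda(C^2\tau)}\,(C\tau_k)^N$. Using (4.9) and $\|r^k\|\ge b\tau_k$, and then integrating, we obtain

$$\mathbb P(E_{k,\tau})\le\frac{C'C^N}{(\theta b)^N\operatorname{vol}B_1}\sqrt{\lambda(C^2\tau)}.$$

As $k\to\infty$, these events increase to $\{y^j\to\bar y\}$, which therefore obeys the same bound. Letting $\tau\downarrow0$ shows that it has probability zero.

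(iii) Let $\mathcal F$ be the family of Lemma 7 for the damped rule. By Lemma 5(i) and Theorem 1(iii), $W(\mathcal F)$ is a Lipschitz image of a subset of $\mathbb R^{N-1}$. If $y^j\to\bar y$, then $y^k\in\bar y+W(\mathcal F)$ for some $k$.

By Lemma 4, for each $k$ the starting point $z^0$ is a Lipschitz function of $y^k$ on the set of attainable values of $y^k$. The starting points from which some sequence converges to $\bar y$ thus lie in a countable union of Lipschitz images of subsets of $\mathbb R^{N-1}$. Such a union has Hausdorff dimension at most $N-1$. □

We do not know whether part (iii) holds without Assumption 2.

## 5. Two Counterexamples

In both examples, $m=1$, $g=0$, and $c(u,v)=-v^2/2$. We take $\sigma=L_{vv}=1$ and $L_{uu}=L_{uv}=L_{vu}=1/10$. Every $\alpha\le1$ is then admissible, both in (2.4) and in [4]. The two methods coincide, and the exact rule reads $u^{k+1}\in\operatorname{prox}_{\alpha f}(u^k+\alpha p_1)$.

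**Example 1 (Exceptional Perturbations Exist).** Let $f(u)=u^3$ on $[-1,1]$ and $f=\infty$ elsewhere. Take $p=0$ and $\alpha<1/6$. For every $z_1^0\in(0,1]$, the damped iterates satisfy

$$0<u^k<z_1^k=u^k+3\alpha(u^k)^2,\qquad z_1^{k+1}=z_1^k-3\alpha(1-\theta)(u^k)^2.$$

The exact rule corresponds to $\theta=0$. Thus $u^k$ converges sublinearly to the inflection point $0$, and the set $\mathcal P$ in Theorem 2 cannot be taken empty.

Nouiehed et al. [17] gave an instance on which projected gradient descent reaches a saddle with positive probability. In the next example, this behavior persists under all small linear perturbations.

**Example 2 (A Correction Is Needed).** Let $n=2$ and $\alpha=1$, and write $u=(\xi,\zeta)$. Put $F_0(u)=\xi^2+\zeta^2/4$ and $H=\operatorname{diag}(1/2,2)$. Let $a_i=(2^{5-i},0)$ for $0\le i\le4$, so that $\nabla F_0(a_{i+1})=a_i$. Consider the positive definite matrices

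$$H_1=\begin{pmatrix}10&13\\13&17\end{pmatrix},\qquad H_2=\begin{pmatrix}2&-3\\-3&5\end{pmatrix},\qquad H_3=\begin{pmatrix}3&1\\1&1/2\end{pmatrix}.$$

For $0<\varepsilon<1/2$, define $F$ on five disjoint compact pieces. On $B_{3/2}$ and on $\{a_1\}$, set $F=F_0$. For $i=1,2,3$ and $\|d\|\le\varepsilon$, set

$$F(a_{i+1}+d)=F_0(a_{i+1})+\langle a_i,d\rangle+\tfrac12\langle H_i^{-1}d,d\rangle.$$

Elsewhere, $F=\infty$. The function $f:=F-\frac12\|\cdot\|^2$ is lsc and semialgebraic with compact domain, and $\operatorname{prox}_f(z)=\arg\min\{F-\langle z,\cdot\rangle\}$.

Up to a constant, $F_0(u)-\langle z,u\rangle$ equals $F_0(u-Hz)$. Also $|F-F_0|=O(\varepsilon^2)$ on $\operatorname{dom}F$. For $z\in\{a_0,\dots,a_3\}\cup[0,a_4]$, the point $Hz$ lies in one piece and at distance at least $1/2$ from the others. For a small fixed $\varepsilon$, the minimizer therefore lies in that piece, for these $z$ and all nearby ones. Consequently, for small $d$,

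$$\operatorname{prox}_f(a_0+d)=a_1,\qquad \operatorname{prox}_f(a_i+d)=a_{i+1}+H_id\quad(i=1,2,3),$$

and $\operatorname{prox}_f(z)=Hz$ near the segment $[0,a_4]$.

Let $p_1=(b,b')$ be small and let $z_1^0$ be near $a_0$. The exact rule gives $u^0=a_1$ and

$$u^3=a_4+(H_3+H_3H_2+H_3H_2H_1)p_1.$$

The second rows of these three matrices are $(1,\frac12)$, $(\frac12,-\frac12)$, and $(-\frac32,-2)$, with sum $(0,-2)$. The second coordinate of $u^3$ is therefore $-2b'$.

The map $u\mapsto H(u+p_1)$ preserves this value and halves the distance of the first coordinate to $b$. All later proximal arguments thus stay within $O(\|p_1\|)$ of $[0,a_4]$, and $u^k\to(b,-2b')$. Near this point,

$$\Theta_p(u)=\tfrac12\xi^2-\tfrac14\zeta^2-b\xi-b'\zeta+\text{const},$$

so the limit is a nondegenerate saddle. The same sequence, shifted by one index, results from starting the methods of [4] at any $u$ near $a_0$. Hence the uncorrected methods miss the local minimizers for an open set of perturbations and starting points, and Theorem 2(ii) and (iii) fail for $\theta=0$.

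## References

[1] Bianchi P, Hachem W, Schechtman S (2024) Stochastic subgradient descent escapes active strict saddles on weakly convex functions. *Math. Oper. Res.* 49(3):1761–1790.

[2] Boţ RI, Böhm A (2023) Alternating proximal-gradient steps for (stochastic) nonconvex-concave minimax problems. *SIAM J. Optim.* 33(3):1884–1913.

[3] Chen Z, Zhou Y, Xu T, Liang Y (2021) Proximal gradient descent-ascent: Variable convergence under KŁ geometry. *Internat. Conf. Learn. Representations*.

[4] Cohen E, Teboulle M (2024) Alternating and parallel proximal gradient methods for nonsmooth, nonconvex minimax: A unified convergence analysis. *Math. Oper. Res.*, doi:10.1287/moor.2022.0294.

[5] Daskalakis C, Panageas I (2018) The limit points of (optimistic) gradient descent in min-max optimization. *Adv. Neural Inform. Processing Systems* 31.

[6] Davis D, Drusvyatskiy D (2022) Proximal methods avoid active strict saddles of weakly convex functions. *Found. Comput. Math.* 22(2):561–606.

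[7] Davis D, Drusvyatskiy D, Jiang L (2025) Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. *Found. Comput. Math.*

[8] Drusvyatskiy D, Ioffe AD, Lewis AS (2016) Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26(1):513–534.

[9] Evans LC, Gariepy RF (1992) *Measure Theory and Fine Properties of Functions* (CRC Press, Boca Raton, FL).

[10] Fiez T, Ratliff L, Mazumdar E, Faulkner E, Narang A (2021) Global convergence to local minmax equilibrium in classes of nonconvex zero-sum games. *Adv. Neural Inform. Processing Systems* 34:29049–29063.

[11] Jin C, Netrapalli P, Jordan MI (2020) What is local optimality in nonconvex-nonconcave minimax optimization? *Internat. Conf. Machine Learn.*, 4880–4889.

[12] Lee JD, Panageas I, Piliouras G, Simchowitz M, Jordan MI, Recht B (2019) First-order methods almost always avoid strict saddle points. *Math. Programming* 176:311–337.

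[13] Lewowicz J (1980) Lyapunov functions and topological stability. *J. Differential Equations* 38(2):192–209.

[14] Ma B, Xiao N, Zhang J (2026) Line-search and adaptive step sizes for nonconvex-strongly-concave minimax optimization. Preprint, arXiv:2601.10086.

[15] Mignot F (1976) Contrôle dans les inéquations variationelles elliptiques. *J. Functional Anal.* 22(2):130–185.

[16] Milzarek A, Qiu J (2023) Convergence of a normal map-based prox-SGD method under the KL inequality. Preprint, arXiv:2305.05828.

[17] Nouiehed M, Lee JD, Razaviyayn M (2018) Convergence to second-order stationarity for constrained non-convex optimization. Preprint, arXiv:1810.02024.

[18] Pemantle R (1990) Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18(2):698–712.

[19] Robinson SM (1992) Normal maps induced by linear transformations. *Math. Oper. Res.* 17(3):691–714.

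[20] Rockafellar RT (1985) Maximal monotone relations and the second derivatives of nonsmooth functions. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 2(3):167–184.

[21] Rockafellar RT, Wets RJB (1998) *Variational Analysis* (Springer, Berlin).

[22] Tapia-Riera G, Castera C, Papadakis N (2026) On the convergence of proximal algorithms for weakly-convex min-max optimization. Preprint, arXiv:2603.28484.

[23] Zhang M, Xu Z, So AMC (2026) A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization. Preprint, arXiv:2609.17973.
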